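\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\nn}[1]{[\![#1]\!]}

\title{On the Two-sided Convergence of Adam-type Algorithms\\ under the One-sided MVI Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Adam-type methods are the usual optimizers for generative adversarial networks. To study them, Dou and Li introduced the one-sided Minty variational inequality (MVI) condition, which constrains only the generator. They proved that the generator's gradient becomes small when the discriminator's learning rate decays to zero. We show that the same condition gives convergence of \emph{both} gradients, with no decay. Extra Gradient AMSGrad with a single constant learning rate has this property for every constant momentum $\beta_1<\sqrt2-1$. The threshold is sharp: above it, neither gradient converges on an explicit four-dimensional game. After a small change to the algorithm, we also remove the dimension factor, the logarithm, and the assumptions of bounded gradients and bounded iterates. On games of finite value, the resulting method finds an $\varepsilon$-stationary point with $O(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$ stochastic gradients, even with batch size one. This complexity is optimal.
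\end{abstract}

\section{Introduction}
Training a generative adversarial network (GAN) amounts to solving a non-convex non-concave problem $\min_x\max_y\phi(x,y)$, usually with Adam \cite{adam} or one of its relatives. Convergence proofs for such problems need a structural assumption. A common one is the MVI condition, which asks that the joint update direction of the two players never point away from a fixed solution.

Dou and Li \cite{douli} observed in experiments that this inequality fails along GAN trajectories, while its generator part holds. They called the generator part the \emph{one-sided MVI condition} and proved two theorems, both for bounded gradients, bounded iterates and momentum tending to zero. Under the standard MVI condition, Extra Gradient AMSGrad (AMSGrad-EG) makes the full gradient small with $O(d\varepsilon^{-4})$ samples in dimension $d$. Under the one-sided condition, a variant whose discriminator step decays like $1/\sqrt k$ makes $\nabla_x\phi$ small with $\widetilde O(d\varepsilon^{-4})$ samples. The second theorem says nothing about $\nabla_y\phi$.

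One might expect this limitation to be unavoidable, since no variational inequality is imposed on $y$. However, the two players share a payoff. To first order, the discriminator raises $\phi$ at rate $\|\nabla_y\phi\|^2$ and the generator lowers it at rate $\|\nabla_x\phi\|^2$. If $\phi$ cannot grow indefinitely, the discriminator's accumulated squared gradients are therefore bounded by the generator's, up to a constant. Conversely, the extra-gradient step and the one-sided condition bound the generator's accumulated squared gradients by a constant plus a \emph{small} multiple of the discriminator's. Together the two inequalities bound both sums. We carry out this argument in the presence of momentum, coordinate-wise scaling and noise, and obtain three results.

\begin{itemize}
\item \textbf{Two-sided convergence without dual rate decay} (Theorem \ref{thm1}). Under the assumptions on the problem in the one-sided theorem of \cite{douli}, AMSGrad-EG itself drives the full gradient to zero. The logarithmic factor disappears, and any constant momentum $\beta_1<\sqrt2-1$ is allowed. For $\beta_2$ close to one the bound is dimension-free and also covers Extra Gradient Adam.

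\item \textbf{Optimal complexity without boundedness assumptions} (Theorem \ref{thm2}). With two step sizes and a dual averaging update for $x$, we obtain the optimal complexity $O(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$. We assume only smoothness, bounded variance, the one-sided MVI condition and a finite value of the game. Every $\beta_1\in[0,1)$ is allowed, and batch size one suffices.

\item \textbf{Sharpness of the momentum threshold} (Theorem \ref{thm3}). There is a game satisfying both MVI conditions on which AMSGrad-EG fails for every $\beta_1>\sqrt2-1$ and every sufficiently small constant learning rate. The iterates stay bounded, and both gradients stay away from zero.
\end{itemize}

\section{Background and Related Works}
We review adaptive methods, min-max algorithms and their known rates, and indicate which earlier ideas our proofs use.

\subsection{Adaptive Gradient Methods and Adam-type Methods}
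AdaGrad \cite{adagrad} scales each coordinate using its past squared gradients. Adam \cite{adam} keeps exponential averages of the gradients (the momentum, with parameter $\beta_1$) and of their squares (the velocity, with parameter $\beta_2$). AMSGrad \cite{amsgrad} also forces the velocity to be non-decreasing.

Several of our tools come from minimization and online learning. Alacaoglu et al.\ \cite{amm} handle constant $\beta_1$ by summation by parts. Guo et al.\ \cite{guo} treat the momentum as a low-variance estimate of the current gradient when the scaling is bounded above and below. D\'efossez et al.\ \cite{defossez} use $\beta_2=1-1/N$ for a run of $N$ steps. Dual averaging \cite{nesterov,adagrad} tolerates a changing metric on an unbounded domain, a point studied in detail by Fang et al.\ \cite{fang}.

\subsection{Min-max Optimization}
The extra-gradient method \cite{korp} moves from the current point along the gradient field evaluated at a shadow point. Gidel et al.\ \cite{gidel} combined it with Adam. A shadow step longer than the real step is useful under noise \cite{hsieh,pethick} and under the weak MVI condition \cite{ddj}. Positive momentum is known to be harmful in some games \cite{negative}, and Feng et al.\ \cite{feng} study this effect locally for Adam. Theorems \ref{thm1} and \ref{thm3} determine the global threshold for AMSGrad-EG at small learning rates.

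\subsection{Convergence Rates of Multiple Min-max Algorithms}
Under the standard MVI condition, adaptive methods were analyzed by Liu et al.\ \cite{liu} without momentum, and by Barazandeh et al.\ \cite{adam3} and Dou and Li \cite{douli} with vanishing momentum. For non-adaptive methods, dimension-free rates are known under the weak MVI condition \cite{ddj,pethick}. They now extend to every weak MVI parameter $\rho<1/L$ and to unbounded variance \cite{ak}. All these conditions involve the gradients of both players.

Another line of work assumes convexity, concavity, or a Polyak--\L{}ojasiewicz (PL) or Kurdyka--\L{}ojasiewicz (KL) inequality for one player \cite{nouiehed,zheng}. Potential functions containing the payoff are standard there. Neither line covers the one-sided MVI condition. For instance, $\phi(x,y)=x^2/(1+x^2)+\sin y$ satisfies it, but violates the weak MVI condition for every $\rho$, and neither player has convexity, concavity or a global PL or KL inequality. The best guarantee we know under the one-sided MVI condition is still that of \cite{douli}. Table \ref{tab} gives a summary.

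\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|c|c|}
\hline
Method & Condition & Bounded & $\beta_1$ & Samples & Gradient\\
\hline
Inexact KM \cite{ak} & weak MVI & no & -- & $\widetilde O(\varepsilon^{-4})$ & full\\
ADAM$^3$ \cite{adam3} & MVI & yes & $\to0$ & $O(d\varepsilon^{-4})$ & full\\
AMSGrad-EG \cite{douli} & MVI & yes & $\to0$ & $O(d\varepsilon^{-4})$ & full\\
AMSGrad-EG-DRD \cite{douli} & one-sided & yes & $\to0$ & $\widetilde O(d\varepsilon^{-4})$ & $x$ only\\
\hline
Theorem \ref{thm1}, any $\beta_2$ & one-sided & yes & $<\sqrt2-1$ & $O(d\varepsilon^{-4})$ & full\\
Theorem \ref{thm1}, $\beta_2\ge1-1/N$ & one-sided & yes & $<\sqrt2-1$ & $O(\varepsilon^{-4})$ & full\\
Theorem \ref{thm2} & one-sided & no & $<1$ & $O(\varepsilon^{-4})$ & full\\
\hline
\end{tabular}
\caption{Stochastic gradients needed to make the indicated gradient at most $\varepsilon$. ``Bounded'' records whether bounded gradients and iterates are assumed. Theorem \ref{thm2} assumes a finite value instead. DRD stands for dual rate decay.}
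\label{tab}
\end{table}

\section{Main Results}
We first analyze AMSGrad-EG, and then its dual averaging variant. The proofs are in the appendices. The letter $C$ denotes universal constants, which we have not optimized.

\subsection{Problem Setting and Assumptions}
We consider the unconstrained problem
\[
\min_{x\in\R^{n_1}}\max_{y\in\R^{n_2}}\phi(x,y)
\]
and write $z=(x,y)$, $d=n_1+n_2$ and $V=(V_x,V_y)=(-\nabla_x\phi,\nabla_y\phi)$. Norms are Euclidean unless marked otherwise. We put $\|w\|_A^2=w^\top Aw$ for any symmetric $A$, and superscripts $x,y$ denote blocks.

\begin{Assumption}\label{a1}
$V$ is $L$-Lipschitz. Every call to the stochastic oracle uses a fresh independent sample $\xi$, with $\E V(z;\xi)=V(z)$ and $\E\|V(z;\xi)-V(z)\|^2\le\sigma^2$.
\end{Assumption}

\begin{Assumption}[Weighted MVI condition]\label{a2}
There are $z^*=(x^*,y^*)$, $\lambda\in[0,1]$ and $\rho\ge0$ such that
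\[
\langle V_x(z),x-x^*\rangle+\lambda\langle V_y(z),y-y^*\rangle\le\rho\|V(z)\|^2\qquad\text{for all }z.
\]
\end{Assumption}

Our main interest is $\lambda=\rho=0$, which is the \textbf{one-sided MVI condition}. The case $\lambda=1$ is the standard MVI condition if $\rho=0$, and the weak MVI condition if $\rho>0$. The algorithms do not use $\lambda$. Each of our two convergence theorems needs one of the following assumptions.

\begin{Assumption}[Boundedness, as in \cite{douli}]\label{a3}
$\|z^*\|\le D$, and almost surely $\|V(z;\xi)\|_\infty\le G$ and $\|z_k\|\le D$ for all iterates $z_k$.
\end{Assumption}

\begin{Assumption}[Finite value]\label{a4}
For some $\Delta\ge0$, we have $\phi(x,y)\le\phi(z_0)+\Delta+L\|x-x^*\|^2$ for all $(x,y)$.
\end{Assumption}

Under the one-sided MVI condition, Assumption \ref{a4} says exactly that $\phi^*=\inf_x\sup_y\phi(x,y)$ is finite. Indeed, $\phi(\cdot,y)$ is then non-decreasing along rays from $x^*$. Hence $\phi^*=\sup_y\phi(x^*,y)$ and $\nabla_x\phi(x^*,y)=0$. Smoothness gives $\phi(x,y)\le\phi^*+\frac L2\|x-x^*\|^2$, so we may take $\Delta=\max\{0,\phi^*-\phi(z_0)\}$. Some such assumption is needed for two-sided convergence, as $\phi(x,y)=y$ shows.

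\subsection{Extra Gradient AMSGrad (AMSGrad-EG)}
Algorithm \ref{alg} uses the coordinate-wise velocity map
\[
\mathsf v(v,g)=\max\big\{v,\ \beta_2v+(1-\beta_2)\min(g^2,G^2)\big\}.
\]
The minimum has no effect under Assumption \ref{a3}. With $\gamma=\eta$, the algorithm is then Algorithm 1 of \cite{douli} with constant momentum. We have divided their matrices by $\delta$, so their learning rate is our $\delta\eta$. Keeping only the second argument of the maximum gives Extra Gradient Adam (Adam-EG), without bias correction.

\begin{algorithm}[ht]
\caption{Extra Gradient AMSGrad}\label{alg}
\textbf{Input:} $z_0$; step sizes $\gamma,\eta$; $\beta_1,\beta_2\in[0,1)$; $\delta,G>0$; batch sizes $M_k$; $\hat m_0=\hat v_0=0$, $\hat H_0=I$.\\
\textbf{Output:} $z$ drawn uniformly from $z_0,\dots,z_{N-1}$.
\begin{algorithmic}[1]
\FOR{$k=1,\dots,N$}
\STATE Let $g_k$ be the average of $M_k$ oracle calls at $z_{k-1}$.
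\STATE $m_k=\beta_1\hat m_{k-1}+(1-\beta_1)g_k$,\quad $v_k=\mathsf v(\hat v_{k-1},g_k)$,\quad $H_k=I+\delta^{-1}\mathrm{Diag}(\sqrt{v_k})$.
\STATE (Shadow Update) $\hat z_k=z_{k-1}+\gamma H_k^{-1}m_k$.
\STATE Let $\hat g_k$ be the average of $M_k$ oracle calls at $\hat z_k$.
\STATE $\hat m_k=\beta_1m_k+(1-\beta_1)\hat g_k$,\quad $\hat v_k=\mathsf v(v_k,\hat g_k)$,\quad $\hat H_k=I+\delta^{-1}\mathrm{Diag}(\sqrt{\hat v_k})$.
\STATE (Real Update) $z_k=z_{k-1}+\eta\hat H_k^{-1}\hat m_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\kappa=1+G/\delta$. In \cite{douli} the $\ell_\infty$ bound on the gradients is $\delta$ itself, so $\kappa=2$ in their setting. For $\gamma,\eta>0$, define the \emph{momentum margin}
\begin{equation}\label{theta}
\theta=\omega-\frac{\eta(1+\beta_1^2)}{2\gamma(1-\beta_1)},\qquad
\omega=\begin{cases}1&\text{for AMSGrad-EG},\\ \sqrt{\beta_2}&\text{for Adam-EG}.\end{cases}
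\end{equation}

\begin{Theorem}[Main Theorem 1]\label{thm1}
Consider AMSGrad-EG or Adam-EG, and suppose that:
\begin{itemize}
\item Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold;
\item $\theta>0$, $\gamma\le\frac{\mu}{600L}$ and $\rho\le\frac{\mu\gamma}{16}$, where $\mu=\theta/\kappa$.
\end{itemize}
Then the output satisfies
\[
\E\|V(z)\|^2\le\frac C{\mu^2}\left[\frac{D^2+\gamma^2\|V(z_0)\|^2}{\eta\gamma N}+\frac{\sigma^2}N\sum_{k=1}^N\frac1{M_k}+\Gamma\right],
\qquad \Gamma=\frac{(1-\beta_2)D^4}{\delta^2\eta^2\gamma^2}.
\]
For AMSGrad-EG, the same inequality also holds with $\Gamma=\dfrac{dD^2}{\eta\gamma N}$.
\end{Theorem}

We discuss the case $\gamma=\eta$ and $\rho=0$. As in \cite{douli}, the quantities $D,G,\delta,\eta,\sigma$ and $\|V(z_0)\|$ are treated as constants.
\begin{itemize}
\item \emph{Momentum.} For AMSGrad-EG, $\theta>0$ means $\beta_1^2+2\beta_1<1$, that is, $\beta_1<\sqrt2-1$. The bounds in \cite{douli} contain the average of the momentum parameters, so they do not tend to zero for any constant $\beta_1>0$.

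\item \emph{Complexity.} For any $\beta_2$, AMSGrad-EG reaches $\E\|V(z)\|^2\le\varepsilon^2$ after $O(d\varepsilon^{-2})$ iterations with $M_k=\Theta(1+\sigma^2\varepsilon^{-2})$. Under the one-sided condition, \cite[Theorem 3.2]{douli} needs dual rate decay and $\widetilde O(d\varepsilon^{-2})$ iterations, and bounds only $V_x$. Our admissible learning rate has the same order as theirs, with a smaller numerical constant.

\item \emph{Dimension.} If $1-\beta_2\le1/N$, then $O(\varepsilon^{-2})$ iterations suffice. The same holds for Adam-EG, whose margin is bounded away from zero for fixed $\beta_1<\sqrt2-1$ and large $N$.

\item \emph{Last iterate.} If $\sigma^2\sum_k1/M_k<\infty$, the second choice of $\Gamma$ gives $\sum_{k\ge0}\E\|V(z_k)\|^2<\infty$ for AMSGrad-EG. Hence $V(z_k)\to0$ almost surely. In this regime the discriminator's gradient cannot remain large, even when the standard MVI condition fails.
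\end{itemize}

\subsection{Extra Gradient AMSGrad with Dual Averaging}
The term $\Gamma$ pays for changes of the metric $\hat H_k$. We can avoid it by rescaling the generator's whole displacement whenever the metric changes. Define \textbf{AMSGrad-EG-DA} to be Algorithm \ref{alg} with the real update replaced by
\begin{equation}\label{da}
x_k=x_0+\eta(\hat H_k^x)^{-1}\sum_{t=1}^k\hat m_t^x,\qquad
y_k=y_{k-1}+\eta(\hat H_k^y)^{-1}\hat m_k^y.
\end{equation}
Here $G$ is a free parameter that caps the velocity. The gradients entering the momentum are not clipped and need not be bounded.

\begin{Theorem}[Main Theorem 2]\label{thm2}
Consider AMSGrad-EG-DA, and suppose that:
\begin{itemize}
\item Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold, with $\lambda=0$;
\item $\beta_1\in[0,1)$ and $1-\beta_2\le(1-\beta_1)^2$;
\item $0<\gamma\le\frac\mu{600L}$, $\eta=\frac{(1-\beta_1)\gamma}{32\kappa}$ and $\rho\le\frac{\mu\gamma}{16}$, where $\mu=\frac1{64\kappa^3}$.
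\end{itemize}
Then, with $R=\|x_0-x^*\|$, the output satisfies
\[
\E\|V(z)\|^2\le C\kappa^6\left[\frac{R^2+\gamma\Delta}{(1-\beta_1)\gamma^2N}+\frac{(1-\beta_1)\sigma^2}N\sum_{k=1}^N\frac1{M_k}\right].
\]
\end{Theorem}

Choose $G=\delta$, the largest allowed $\gamma$, and $M_k=M$. If $\Delta+LR^2\le\Psi$, the bound becomes
\[
\E\|V(z)\|^2\le C\left[\frac{L\Psi}{(1-\beta_1)N}+\frac{(1-\beta_1)\sigma^2}M\right].
\]
\begin{itemize}
\item \emph{Complexity.} Let $\varepsilon^2\le L\Psi$. Taking $M=1$ and $1-\beta_1=\min\{1,\varepsilon^2/(2C\sigma^2)\}$ gives $\E\|V(z)\|^2\le\varepsilon^2$ after
\begin{equation}\label{opt}
O\left(\frac{L\Psi}{\varepsilon^2}+\frac{L\Psi\sigma^2}{\varepsilon^4}\right)
\end{equation}
oracle calls. The same total is obtained with the usual values $(\beta_1,\beta_2)=(0.9,0.999)$ and $M=\Theta(1+\sigma^2\varepsilon^{-2})$.

\item \emph{Optimality.} Consider $L$-smooth functions $f$ of unrestricted dimension with $f(0)-\inf f\le\Psi$, and let $\varepsilon\le c\sqrt{L\Psi}$ for a small universal $c$. In the worst case, a randomized algorithm that achieves $\E\|\nabla f\|\le\varepsilon$ needs $\Omega(L\Psi\varepsilon^{-2})$ exact gradients \cite{carmon}. It needs $\Omega(L\Psi\sigma^2\varepsilon^{-4})$ calls to an unbiased oracle of variance at most $\sigma^2$ \cite[Theorem 3]{arjevani}. The game $\phi(x,y)=-f(y)$ with $z_0=0$ satisfies the one-sided MVI condition with $R=0$, and Assumption \ref{a4} with $\Delta=\Psi$. So \eqref{opt} is optimal, up to a universal constant, over one-sided MVI games with $\Delta+LR^2\le\Psi$. This statement concerns the full gradient; we claim no lower bound for $V_x$ alone.
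\end{itemize}

\section{Sharpness of the Momentum Threshold}
For AMSGrad-EG with $\gamma=\tau\eta$, Theorem \ref{thm1} gives convergence at all small learning rates when $1+\beta_1^2<2\tau(1-\beta_1)$. When the inequality is reversed, even one-sided convergence can fail.

\begin{Theorem}\label{thm3}
There are a smooth $\phi:\R^2\times\R^2\to\R$ and a point $z_0$ with the following properties.
\begin{itemize}
\item $V$ is bounded and Lipschitz, the value of the game is $0$, and Assumption \ref{a2} holds with $z^*=0$ and $\rho=0$ for every $\lambda\in[0,1]$.
\item Fix $\delta=G\ge\sup\|V\|$, $\beta_1,\beta_2\in[0,1)$ and $\tau\ge0$ with $1+\beta_1^2>2\tau(1-\beta_1)$. For every sufficiently small $\eta>0$, AMSGrad-EG with exact gradients and $\gamma=\tau\eta$ satisfies, for all $k$,
\[
\|x_k\|=\|y_k\|\le200,\qquad\|V_x(z_k)\|=\|V_y(z_k)\|\ge\frac1{200}.
\]
\end{itemize}
\end{Theorem}

For $\tau=1$ this covers every $\beta_1>\sqrt2-1$, including $0.5$ and $0.9$. The case $\tau=0$ shows that the shadow step cannot be dropped. We do not settle the case of equality, and our results do not cover projections such as weight clipping.

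\appendix
\section{Proof for the Convergence of AMSGrad-EG}\label{appA}
We prove the lemmas for all three algorithms at once, with $\omega=1$ for AMSGrad-EG-DA. Write
\[
\beta=\beta_1,\qquad\alpha=1-\beta,\qquad a=\frac{\beta^2}{1-\beta^2},\qquad\ell=L\gamma,\qquad A_k=\hat H_k-\hat H_{k-1}.
\]
The real update has the form
\begin{equation}\label{update}
z_k-z_{k-1}=\hat H_k^{-1}(\eta\hat m_k-j_k).
\end{equation}
Here $j_k=0$ for AMSGrad-EG and Adam-EG, while \eqref{da} corresponds to $j_k=(A_k^x(x_{k-1}-x_0),0)$.

Throughout this appendix, Assumptions \ref{a1} and \ref{a2} hold, $\theta>0$, $\ell\le1/6$ and $\rho\le\gamma/2$. From \eqref{theta},
\begin{equation}\label{par}
\eta(1+2a)=\frac{2\gamma}{1+\beta}(\omega-\theta)\le2\gamma,\qquad\eta a\le\gamma,\qquad\eta\le2\alpha\gamma.
\end{equation}
Put $U_k=V(z_{k-1})$ and $\hat U_k=V(\hat z_k)$. The noises $\zeta_k=g_k-U_k$ and $\hat\zeta_k=\hat g_k-\hat U_k$, in the order in which they are drawn, are martingale differences with second moments at most $\sigma^2/M_k$. For a random sequence $w$, define the norm $\nn w=(\sum_{k=1}^N\E\|w_k\|^2)^{1/2}$. With all sums over $1\le k\le N$, set
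\begin{gather*}
S=\nn U,\qquad X=\sum_k\E\|U_k^x\|^2_{(\hat H_k^x)^{-1}},\qquad Y=\sum_k\E\|U_k^y\|^2_{(\hat H_k^y)^{-1}},\\
J^2=\sum_k\E\|j_k\|^2_{\hat H_k^{-1}},\qquad\nu^2=\alpha\sigma^2\sum_k\frac1{M_k}.
\end{gather*}
These numbers are finite by induction on $k$, since $V$ is Lipschitz and the matrices are bounded. The output satisfies $\E\|V(z)\|^2=S^2/N$, so our goal is to bound $S$.

\begin{Lemma}\label{Lmetric}
We have $I\preceq H_k,\hat H_k\preceq\kappa I$, $H_k^{-1}\succeq\omega\hat H_k^{-1}$, and
\[
A_k\preceq\frac{\sqrt{1-\beta_2}}\delta\min\{\|g_k\|+\|\hat g_k\|,\,2G\}\,I.
\]
In particular $X+Y\ge S^2/\kappa$. For the two AMSGrad variants, $\hat H_{k-1}\preceq H_k\preceq\hat H_k$.
\end{Lemma}
\begin{proof}
Each velocity coordinate stays in $[0,G^2]$. One velocity update $v\mapsto v'$ with gradient $g$ satisfies, coordinate-wise,
\[
\omega\sqrt v\le\sqrt{v'}\le\sqrt v+\sqrt{1-\beta_2}\,\min(|g|,G).
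\]
All the claims follow.
\end{proof}

Next we show that the momentum follows the true gradient. Define the error quantities
\[
\cE=\frac{2\|U_1\|}{\sqrt\alpha}+3\nu+6\ell S+\frac{2LJ}\alpha,\qquad\cR=2S\cE+\cE^2.
\]

\begin{Lemma}\label{Ltrack}
Let $b,c$ be any of the sequences $U,\hat U,m,\hat m$. Then $\nn{b-U}\le\cE$. For arbitrary random matrices $Q_k$ of operator norm at most one,
\begin{equation}\label{replace}
\Big|\sum_k\E\langle b_k,Q_kc_k\rangle-\sum_k\E\langle U_k,Q_kU_k\rangle\Big|\le\cR.
\end{equation}
Moreover, $a\,\E\|\hat m_N\|^2\le2\cR$.
\end{Lemma}
\begin{proof}
Let $e_k=m_k-U_k$ and $\hat e_k=\hat m_k-U_k$, with $U_0=\hat e_0=0$. The momentum updates give
\begin{equation}\label{errors}
\begin{aligned}
e_k&=\beta\hat e_{k-1}+\beta(U_{k-1}-U_k)+\alpha\zeta_k,\\
\hat e_k&=\beta e_k+\alpha(\hat U_k-U_k)+\alpha\hat\zeta_k.
\end{aligned}
\end{equation}
So $(e_1,\hat e_1,\dots,e_N,\hat e_N)$ is the convolution of $(1,\beta,\beta^2,\dots)$ with an input sequence. Let $F=(\nn e^2+\nn{\hat e}^2)^{1/2}$. We split the input into three parts.

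The initial term $-\beta U_1$ contributes at most $\|U_1\|/\sqrt\alpha$ to $F$, because $\sum_i\beta^{2i}\le1/\alpha$. The noises are orthogonal in $L^2$, so for the same reason they contribute at most $\sqrt2\nu$. For the remaining terms, convolution multiplies the norm by at most $\sum_i\beta^i=1/\alpha$. By Lipschitz continuity and \eqref{update},
\[
\Big(\sum_{k=2}^N\E\|U_k-U_{k-1}\|^2\Big)^{1/2}\le L(\eta\nn{\hat m}+J),\qquad\nn{\hat U-U}\le\ell\nn m.
\]
Since $\nn m,\nn{\hat m}\le S+F$ and $\eta\le2\alpha\gamma$, we get
\[
F\le\frac{\|U_1\|}{\sqrt\alpha}+\sqrt2\nu+3\ell(S+F)+\frac{LJ}\alpha.
\]
As $3\ell\le1/2$, this yields $F\le\cE$. Also $\nn{\hat U-U}\le\ell(S+F)\le\cE$. Expanding $b$ and $c$ around $U$ and applying Cauchy--Schwarz proves \eqref{replace}. No independence between $Q_k$ and the noise is used.

For the last claim, unbiasedness and convexity of the squared norm give
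\begin{align*}
\E\|m_k\|^2&\le\beta\E\|\hat m_{k-1}\|^2+\alpha\E\|U_k\|^2+\alpha^2\sigma^2/M_k,\\
\E\|\hat m_k\|^2&\le\beta\E\|m_k\|^2+\alpha\E\|\hat U_k\|^2+\alpha^2\sigma^2/M_k.
\end{align*}
Sum both inequalities over $k$. Using \eqref{replace} with $Q_k=I$, and $2\nu^2\le\cR$, we obtain
\[
\beta\E\|\hat m_N\|^2\le\alpha\big(S^2+\nn{\hat U}^2-\nn m^2-\nn{\hat m}^2+2\nu^2\big)\le4\alpha\cR.
\]
The claim follows from $a\le\beta/(2\alpha)$.
\end{proof}

We now bound the generator's gradients. Let $\Lambda=\mathrm{Diag}(I_{n_1},\lambda I_{n_2})$ and $p_k=z_k-z^*$. The cost of changing the metric is
\[
B_k=\|p_{k-1}\|^2_{\Lambda A_k}-2\langle j_k,p_{k-1}\rangle+\|j_k\|^2_{\hat H_k^{-1}},\qquad\cB=\sum_k\E B_k.
\]

\begin{Lemma}\label{Lx}
\[
\theta\eta\gamma X+\frac12\E\|x_N-x^*\|^2\le\|p_0\|_\Lambda^2+\cB+\frac{2\eta}\alpha J\sqrt{X+\cR}+9\eta\gamma\cR+2\eta\rho S^2.
\]
\end{Lemma}
\begin{proof}
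Define
\[
\cL_k=\|p_k\|^2_{\Lambda\hat H_k}+2\eta a\langle\hat m_k,\Lambda p_k\rangle,\qquad u_k=\frac{\beta g_k+\hat g_k}{1+\beta}.
\]
The two momentum updates combine to $\hat m_k=\beta^2\hat m_{k-1}+(1-\beta^2)u_k$. Equivalently, $u_k=\hat m_k+a(\hat m_k-\hat m_{k-1})$. All matrices are diagonal, so \eqref{update} gives
\begin{align*}
\|p_k\|^2_{\Lambda\hat H_k}-\|p_{k-1}\|^2_{\Lambda\hat H_{k-1}}
&=\|p_{k-1}\|^2_{\Lambda A_k}+2\langle\eta\hat m_k-j_k,\Lambda p_{k-1}\rangle+\|\eta\hat m_k-j_k\|^2_{\Lambda\hat H_k^{-1}},\\
\langle\hat m_k,\Lambda p_k\rangle-\langle\hat m_{k-1},\Lambda p_{k-1}\rangle
&=\langle\hat m_k-\hat m_{k-1},\Lambda p_{k-1}\rangle+\langle\hat m_k,\Lambda\hat H_k^{-1}(\eta\hat m_k-j_k)\rangle.
\end{align*}
Since $\Lambda j_k=j_k$, we arrive at the identity
\begin{equation}\label{identity}
\begin{aligned}
\cL_k-\cL_{k-1}={}&B_k+2\eta\langle u_k,\Lambda p_{k-1}\rangle+\eta^2(1+2a)\|\hat m_k\|^2_{\Lambda\hat H_k^{-1}}\\
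&-2\eta(1+a)\langle\hat m_k,\hat H_k^{-1}j_k\rangle.
\end{aligned}
\end{equation}

Apply Assumption \ref{a2} at $z_{k-1}$ and at $\hat z_k$. By unbiasedness and $p_{k-1}=\hat z_k-z^*-\gamma H_k^{-1}m_k$,
\begin{align*}
\E\langle g_k,\Lambda p_{k-1}\rangle&\le\rho\E\|U_k\|^2,\\
\E\langle\hat g_k,\Lambda p_{k-1}\rangle&\le\rho\E\|\hat U_k\|^2-\gamma\E\langle\hat U_k,\Lambda H_k^{-1}m_k\rangle.
\end{align*}
Put $Z=X+\lambda Y$. From \eqref{replace} and $H_k^{-1}\succeq\omega\hat H_k^{-1}$,
\begin{align*}
\sum_k\E\langle u_k,\Lambda p_{k-1}\rangle&\le\rho(S^2+\cR)-\frac\gamma{1+\beta}(\omega Z-\cR),\\
\sum_k\E\|\hat m_k\|^2_{\Lambda\hat H_k^{-1}}&\le Z+\cR.
\end{align*}
By \eqref{par}, the expected sum of the second and third terms of \eqref{identity} is therefore at most
\[
-\frac{2\theta\eta\gamma}{1+\beta}Z+4\eta\gamma\cR+2\eta\rho(S^2+\cR)\le-\theta\eta\gamma X+5\eta\gamma\cR+2\eta\rho S^2.
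\]
The vector $j_k$ has no $y$-component, and $1+a\le1/\alpha$. So Cauchy--Schwarz and \eqref{replace} bound the expected sum of the last term by $\frac{2\eta}\alpha J\sqrt{X+\cR}$.

Finally, $\cL_0=\|p_0\|_\Lambda^2$. Young's inequality, Lemma \ref{Ltrack} and $\eta a\le\gamma$ give
\[
\E\cL_N\ge\frac12\E\|p_N\|^2_\Lambda-2\eta^2a^2\E\|\hat m_N\|^2\ge\frac12\E\|x_N-x^*\|^2-4\eta\gamma\cR.
\]
Summing \eqref{identity} proves the lemma.
\end{proof}

The next lemma bounds the discriminator's gradients by the generator's. It uses the zero-sum structure and no MVI condition.

\begin{Lemma}\label{Ly}
\[
\eta Y\le\eta X+2\eta\cR+J\sqrt X+LJ^2+\E\phi(z_N)-\phi(z_0).
\]
\end{Lemma}
\begin{proof}
Let $\Sigma=\mathrm{Diag}(-I_{n_1},I_{n_2})$, so that $\nabla\phi(z_{k-1})=\Sigma U_k$. By smoothness and \eqref{update},
\[
\phi(z_k)-\phi(z_{k-1})\ge\eta\langle U_k,\Sigma\hat H_k^{-1}\hat m_k\rangle+\langle U_k,\hat H_k^{-1}j_k\rangle-L\eta^2\|\hat m_k\|^2-L\|j_k\|^2_{\hat H_k^{-1}}.
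\]
Take expectations and sum. By \eqref{replace} and Cauchy--Schwarz,
\[
\E\phi(z_N)-\phi(z_0)\ge\eta(Y-X-\cR)-J\sqrt X-L\eta^2(S^2+\cR)-LJ^2.
\]
We have $L\eta\le2\ell\le1/3$ and $\cR\ge12\ell S^2$. Hence $L\eta(S^2+\cR)\le\cR$, which completes the proof.
\end{proof}

The quantity $\cR$ depends on $S$. The following lemma removes this dependence.

\begin{Lemma}\label{Labs}
Let $0<\mu\le1$, $\ell\le\mu/600$ and $\rho\le\mu\gamma/16$. If a real number $K$ satisfies $\frac\mu2S^2\le K+10\cR+\frac{2\rho}\gamma S^2$, then
\[
\frac\mu8S^2\le K+\frac{43000}\mu\left(\frac{\|U_1\|^2}\alpha+\nu^2+\frac{L^2J^2}{\alpha^2}\right).
\]
\end{Lemma}
\begin{proof}
Young's inequality gives $10\cR=20S\cE+10\cE^2\le\frac\mu8S^2+\frac{810}\mu\cE^2$. By Cauchy--Schwarz,
\[
\cE^2\le53\left(\frac{\|U_1\|^2}\alpha+\nu^2+\ell^2S^2+\frac{L^2J^2}{\alpha^2}\right).
\]
Now use $810\cdot53\le43000$, $43000\ell^2/\mu\le\mu/8$ and $2\rho/\gamma\le\mu/8$.
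\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Here $J=0$. Assumption \ref{a3} gives $\|p_k\|\le2D$ and $\|z_N-z_0\|\le2D$. By smoothness,
\[
\frac{\theta\gamma}2\big(\phi(z_N)-\phi(z_0)\big)\le\gamma D\|U_1\|+\ell D^2\le D^2+\gamma^2\|U_1\|^2.
\]
Add $\theta\gamma/2$ times Lemma \ref{Ly} to Lemma \ref{Lx}. This gives
\[
\frac{\theta\eta\gamma}2(X+Y)\le5D^2+\gamma^2\|U_1\|^2+\cB+10\eta\gamma\cR+2\eta\rho S^2.
\]
Since $\theta(X+Y)\ge\mu S^2$, Lemma \ref{Labs} applies with $K=(5D^2+\gamma^2\|U_1\|^2+\cB)/(\eta\gamma)$. Let
\[
T=\frac{D^2+\gamma^2\|U_1\|^2}{\eta\gamma}+\sigma^2\sum_k\frac1{M_k}.
\]
By \eqref{par}, $(\|U_1\|^2+\nu^2)/\alpha\le2T$. Therefore
\begin{equation}\label{almost}
S^2\le\frac{CT}{\mu^2}+\frac{8\cB}{\mu\eta\gamma}.
\end{equation}
It remains to bound $\cB=\sum_k\E\|p_{k-1}\|^2_{\Lambda A_k}$.

For AMSGrad-EG we have $A_k\succeq0$, so $\cB\le4D^2\,\E\,\mathrm{tr}(\hat H_N-I)\le4\kappa dD^2$. As $\kappa\le1/\mu$, this proves the bound with $\Gamma=dD^2/(\eta\gamma N)$.

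For either algorithm, let $\Gamma=(1-\beta_2)D^4/(\delta\eta\gamma)^2$. Lemma \ref{Lmetric} and Cauchy--Schwarz give $\cB\le4\eta\gamma\sqrt{N\Gamma}\,(\nn g+\nn{\hat g})$. By Lemma \ref{Ltrack},
\[
\nn g+\nn{\hat g}\le2S+\cE+\frac{2\nu}{\sqrt\alpha}\le3S+\frac{2\|U_1\|+5\nu}{\sqrt\alpha}\le3S+8\sqrt T.
\]
So the last term of \eqref{almost} is at most
\[
\frac{32}\mu\sqrt{N\Gamma}\,(3S+8\sqrt T)\le\frac12S^2+\frac C{\mu^2}(N\Gamma+T).
\]
Move $S^2/2$ to the left side of \eqref{almost} and divide by $N$.
\end{proof}

\section{Proof for the Convergence of AMSGrad-EG-DA}
We keep the notation of Appendix \ref{appA}. The parameters of Theorem \ref{thm2} give $\theta=1-(1+\beta^2)/(64\kappa)\ge3/4$, so all the lemmas there apply. Put $r=2\kappa\alpha$. Since $\sqrt{1-\beta_2}\le\alpha$, Lemma \ref{Lmetric} gives $0\preceq A_k\preceq rI$. We first bound the cost of changing the metric.

\begin{Lemma}\label{Lda}
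$\|p_0\|^2_\Lambda+\cB\le\kappa R^2-J^2/r$.
\end{Lemma}
\begin{proof}
Since $\lambda=0$, only the $x$-coordinates contribute to $B_k$. Fix one of them. Let $h$ and $h+s$ be the corresponding entries of $\hat H_{k-1}$ and $\hat H_k$, so that $h\ge1\ge s/r\ge0$. Let $w$ and $q$ be the entries of $x_{k-1}-x_0$ and $x_0-x^*$. This coordinate contributes
\[
s(w+q)^2-2sw(w+q)+\frac{s^2w^2}{h+s}=sq^2-\frac{shw^2}{h+s}\le sq^2-\frac1r\cdot\frac{s^2w^2}{h+s}.
\]
Thus $B_k\le\|x_0-x^*\|^2_{A_k^x}-\frac1r\|j_k\|^2_{\hat H_k^{-1}}$. Sum over $k$, using $\sum_kA_k\preceq(\kappa-1)I$ and $\|p_0\|^2_\Lambda=R^2$.
\end{proof}

\begin{Lemma}\label{Linit}
$\|U_1\|^2\le10L\Delta+20L^2R^2$.
\end{Lemma}
\begin{proof}
Let $z'=z_0+\nabla\phi(z_0)/(5L)$. Smoothness and Assumption \ref{a4} give
\[
\frac{9\|U_1\|^2}{50L}\le\phi(z')-\phi(z_0)\le\Delta+2LR^2+\frac{2\|U_1\|^2}{25L}.
\]
Rearranging proves the claim.
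\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Since $4r\eta/\alpha^2=\gamma/4$, Young's inequality gives
\[
\frac{2\eta}\alpha J\sqrt{X+\cR}\le\frac{J^2}{4r}+\frac{\eta\gamma}4(X+\cR).
\]
Insert this and Lemma \ref{Lda} into Lemma \ref{Lx}:
\begin{equation}\label{Dx}
\frac{\eta\gamma}2X+\frac12\E\|x_N-x^*\|^2+\frac{3J^2}{4r}\le\kappa R^2+\frac{37}4\eta\gamma\cR+2\eta\rho S^2.
\end{equation}
In Lemma \ref{Ly}, use $J\sqrt X\le\eta X+J^2/(4\eta)$, $L\le1/(4\eta)$ and Assumption \ref{a4}:
\begin{equation}\label{Dy}
\eta(X+Y)\le3\eta X+2\eta\cR+\frac{J^2}{2\eta}+\Delta+L\E\|x_N-x^*\|^2.
\end{equation}
Let $t=\eta/(2r)=\gamma/(128\kappa^2)$. Then $3t\le\gamma/2$, $2t\le3\gamma/4$ and $tL\le1/2$. Adding $t$ times \eqref{Dy} to \eqref{Dx} therefore gives
\[
\frac{t\eta}\kappa S^2+\frac{J^2}{2r}\le\kappa R^2+\gamma\Delta+10\eta\gamma\cR+2\eta\rho S^2.
\]
We have $t/(\kappa\gamma)=\mu/2$ and $2r\eta\gamma=\alpha^2\gamma^2/8$. So Lemma \ref{Labs} applies with
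\[
K=\frac{\kappa R^2+\gamma\Delta}{\eta\gamma}-\frac{8J^2}{\alpha^2\gamma^2}.
\]
In its conclusion the total coefficient of $J^2$ is non-positive, because $43000\ell^2/\mu\le8$. Hence
\[
S^2\le\frac{256\kappa(\kappa R^2+\gamma\Delta)}{\mu\alpha\gamma^2}+\frac C{\mu^2}\left(\frac{\|U_1\|^2}\alpha+\nu^2\right)
\le C\kappa^6\left(\frac{R^2+\gamma\Delta}{\alpha\gamma^2}+\nu^2\right),
\]
where the last step uses Lemma \ref{Linit} and $L\le1/\gamma$. Dividing by $N$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm3}}
Fix a smooth non-decreasing $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $f(s)=\chi(s)+\int_0^s\chi(t-6)\,dt$. Then $f'\ge\chi'\ge0$, $f'=0$ on $[1,6]$, and $f'=1$ on $[7,\infty)$. For $x,y\in\R^2$, define
\[
\phi(x,y)=f(\|x\|)-f(\|y\|)+\chi(\|x\|)\chi(\|y\|)\sin(\arg y-\arg x),
\]
where the last term is zero if $x=0$ or $y=0$. This function is smooth, has bounded first and second derivatives, and satisfies $\phi(x,y)=-\phi(y,x)$. Moreover,
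\[
\langle V_x(z),x\rangle=-\|x\|\Big(f'(\|x\|)+\chi'(\|x\|)\chi(\|y\|)\sin(\arg y-\arg x)\Big)\le0.
\]
By antisymmetry, $\langle V_y(z),y\rangle\le0$ as well. The value of the game is $\sup_y\phi(0,y)=0$. This proves the first assertion.

Start from $x_0=y_0=(4,0)$. Antisymmetry gives $V_x(x,x)=V_y(x,x)=:W(x)$, so the two blocks of every vector and matrix in the algorithm coincide. From now on we work in the $x$-block and drop the superscript. With $x^\perp$ denoting the rotation of $x$ by $\pi/2$,
\begin{equation}\label{W}
W(x)=-f'(\|x\|)\frac x{\|x\|}+\frac{x^\perp}{\|x\|^2},\qquad\|W(x)\|\ge\frac1{\|x\|}\qquad\text{for }\|x\|\ge1.
\end{equation}
It thus suffices to prove that $2<\|x_k\|\le200$ for all $k$.

Below, the constants in $O(\cdot)$ may depend on $\phi,\beta,\tau$, but not on $\eta$ or $k$. Let $t_k=\mathrm{tr}A_k\ge0$. Since $\kappa=2$ and the block has dimension two, $\sum_kt_k\le2$. Also $\|H_k^{-1}-\hat H_k^{-1}\|\le t_k$. The momenta are bounded because $W$ is, so all steps have length $O(\eta)$.

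Equations \eqref{errors} and \eqref{identity} are algebraic identities and do not require $\theta>0$. The first shows that $m_k$, $\hat m_k$ and $\hat g_k$ all equal $g_k+O(\eta+\beta^k)$. The second, applied with $\lambda=0$ to $\cL_k=\|x_k\|^2_{\hat H_k}+2\eta a\langle\hat m_k,x_k\rangle$, reads
\begin{equation}\label{id3}
\cL_k-\cL_{k-1}=\|x_{k-1}\|^2_{A_k}+2\eta\langle u_k,x_{k-1}\rangle+\eta^2(1+2a)\|\hat m_k\|^2_{\hat H_k^{-1}}.
\end{equation}

\begin{Lemma}
If $\eta$ is small enough, then $\|x_k\|>2$ for all $k$.
\end{Lemma}
\begin{proof}
Suppose not. Let $k_2$ be the first index with $\|x_{k_2}\|\le2$, and let $k_1<k_2$ be the last earlier index with $\|x_{k_1}\|\ge4$. Then $\|x_{k_1}\|=4+O(\eta)$, so
\[
\cL_{k_1}\ge16-O(\eta),\qquad\cL_{k_2}\le8+O(\eta).
\]
For $k_1<k\le k_2$, both $x_{k-1}$ and $\hat x_k$ lie in the annulus $1\le\|x\|\le6$, where $\langle W(x),x\rangle=0$. Hence
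\[
\langle u_k,x_{k-1}\rangle=-\frac{\tau\eta}{1+\beta}\langle\hat g_k,H_k^{-1}m_k\rangle.
\]
Substituting into \eqref{id3} and using $A_k\succeq0$, we find
\[
\cL_k-\cL_{k-1}\ge\eta^2\left[\frac{1+\beta^2-2\tau(1-\beta)}{1-\beta^2}\|g_k\|^2_{\hat H_k^{-1}}-O(\eta+\beta^k+t_k)\right].
\]
The fraction is positive by hypothesis, and $\|g_k\|^2_{\hat H_k^{-1}}\ge1/72$ by \eqref{W}. For small $\eta$, the first term in the bracket dominates the $O(\eta)$ error. The errors $\beta^k$ and $t_k$ have bounded sums. So $\cL_{k_2}\ge\cL_{k_1}-O(\eta^2)$, a contradiction.
\end{proof}

\begin{Lemma}
If $\eta$ is small enough, then $\|x_k\|\le200$ for all $k$.
\end{Lemma}
\begin{proof}
For small $\eta$, we have $\frac12\|x_k\|^2\le\cL_k+1\le3\|x_k\|^2+2$. If $\|x_{k-1}\|<8$, then $\|x_k\|\le9$ and $\cL_k+1\le245$.

If $\|x_{k-1}\|\ge8$, then $\|\hat x_k\|\ge7$, and \eqref{W} gives $\langle u_k,x_{k-1}\rangle\le-7+O(\eta)$. The last two terms of \eqref{id3} then have a negative sum. Therefore
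\[
\cL_k+1\le\cL_{k-1}+1+t_k\|x_{k-1}\|^2\le(1+2t_k)(\cL_{k-1}+1).
\]
Since $\cL_0=16$, induction gives $\cL_k+1\le245\exp(2\sum_{i\le k}t_i)\le245e^4$. Thus $\|x_k\|^2\le490e^4<200^2$.
\end{proof}

The two lemmas and \eqref{W} prove Theorem \ref{thm3}. \qed

\end{document}
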